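# Zero-Sum Switching Games with Two Diffusion Operators and Any Number of Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a two-player zero-sum switching game in which each player has finitely many regimes and each pair of regimes selects one of two geometric Brownian motions, according to an arbitrary pattern. The running profit is $x^\gamma$, or more generally satisfies a concavity and growth assumption. The switching costs are nonnegative, satisfy the triangle inequality and admit no free loop. We show that, above an explicit level, the value function is given by an explicit transform of the solution of a finite min–max system involving only the pattern and the costs. The formula holds everywhere if and only if the pattern and the costs satisfy a finite condition. Threshold strategies are then optimal, and both players may switch many times. The condition holds in all the three-regime cases solved by El Asri and Paka, for all two-regime patterns, and for every pattern of any size when each player has a single switching cost and the two costs differ.

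**Keywords:** switching game, explicit solution, quasi-variational inequalities, excessive functions, threshold strategies.

**AMS Classification:** 60G40; 91A15; 93E20; 49L25.

## 1 Introduction

In a zero-sum switching game, two players act on a diffusion by changing their own regimes, and each change has a cost. One player maximizes the discounted payoff and the other minimizes it. A switch can be answered by a switch of the opponent, so its worth depends on a whole chain of possible replies.

The general theory of these games rests on systems of quasi-variational inequalities with two interconnected obstacles. We refer to Djehiche, Hamadène, Morlais and Zhao [6], to Hamadène, Martyr and Moriarty [10] and, in infinite horizon, to El Asri and Mazid [7]. Explicit solutions are mostly known for a single player; see Ly Vath and Pham [12], Pham, Ly Vath and Zhou [13], and Bayraktar and Egami [1]. Li and Ludkovski [11] construct threshold equilibria of nonzero-sum switching games from coupled stopping problems.

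The closest works are those of El Asri and Paka on two regimes [8] and three regimes [9], for a geometric Brownian motion with profit $x^\gamma$. In Theorems 4.1–4.5 of [9], the nine pairs of regimes carry at most two diffusion operators, and the operator depends on the regime of one player only. Up to relabelling, this covers 14 of the 512 ways of assigning two operators, and in each of them at most one player switches. For two regimes, the diagonal patterns, where each player can undo the other's move, are expressly left out of [8].

We keep the two operators and allow any pattern and any number of regimes. The costs are nonnegative and satisfy the triangle inequality and a no free loop condition, which is void for the patterns of [9]. Our main result, Theorem 4.1, attaches to the pattern and the costs a finite min–max system and a number $y^*\ge0$. An explicit transform of the solution of this system gives the value function above a level determined by $y^*$. It gives the value function everywhere exactly when $y^*=0$. This criterion does not involve the drifts, the volatilities, the discount rate or the profit. If $y^*>0$, the half-line structure of the switching regions fails for the profit $x^\gamma$ and all large discount rates.

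The five theorems of [9] are the simplest case of the criterion. We also solve the diagonal patterns left out of [8], and all patterns of all sizes when each player has a single cost and the two costs differ. With $d$ regimes each, optimal play can consist of $2(d-1)$ alternating switches at distinct thresholds. When $y^*>0$, we describe the value below the explicit level by iterated concave envelopes rather than in closed form. Negative costs, which [8] allows, are not considered.

Several ingredients are borrowed. Concave envelopes come from Dayanik and Karatzas [4] and were iterated for switching problems in [1]. The factorization of the generator is the Wiener–Hopf device that Boyarchenko and Levendorskiĭ [2] apply to sequences of embedded options. Our transform is a nonlinear, two-operator counterpart of their supremum operator. The finite system is a truncated form of the minimal credit equations of energy games [3]. The loss of threshold structure when $y^*>0$ is akin to the dichotomy found by Décamps, Mariotti and Villeneuve [5].

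Section 2 sets up the game. Section 3 reduces it to alternating stopping problems, and Section 4 gives the explicit solution. Sections 5 and 6 contain the computing procedure and examples.

## 2 Problem formulation and assumptions

### 2.1 Problem formulation

Players I and II have regime sets $\mathcal D_1=\{0,\dots,d_1-1\}$ and $\mathcal D_2=\{0,\dots,d_2-1\}$, with $d_1,d_2\ge2$. An element $s=(i,j)$ of $S=\mathcal D_1\times\mathcal D_2$ is a *configuration*, with row $i$ and column $j$. Player I pays $c_{ik}$ to go from $i$ to $k$, and Player II pays $\chi_{jl}$ to go from $j$ to $l$.

Let $W$ be a Brownian motion with completed filtration $(\mathcal F_t)$. An admissible control of Player I is a sequence $\xi=(\tau_n,\xi_n)_{n\ge1}$. The stopping times $\tau_n\in[0,\infty]$ are nondecreasing and tend to infinity, each regime $\xi_n$ is $\mathcal F_{\tau_n}$-measurable, and the total cost
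$$\Gamma^\xi=\sum_{n\ge1}e^{-r\tau_n}c_{\xi_{n-1}\xi_n}$$
is integrable. Controls $\eta$ of Player II and their costs $\Gamma^\eta$ are defined likewise. Let $I_t$ be the resulting right-continuous configuration, with $I_{0-}=(\xi_0,\eta_0)=s$. The state and the payoff are
$$dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,\qquad X_0=x>0,$$
$$J(\xi,\eta)=\mathbb E\Big[\int_0^\infty e^{-rt}f_{I_t}(X_t)\,dt-\Gamma^\xi+\Gamma^\eta\Big].$$

A nonanticipative strategy maps the opponent's admissible controls to one's own, in such a way that controls agreeing on $[0,\tau]$, for a stopping time $\tau$, have images agreeing on $[0,\tau]$. As in [7, 9], put
$$\overline V_s(x)=\inf_\varrho\sup_\xi J(\xi,\varrho(\xi)),\qquad \underline V_s(x)=\sup_\vartheta\inf_\eta J(\vartheta(\eta),\eta),$$
where $\varrho$ and $\vartheta$ range over nonanticipative strategies. When the two coincide we write $V_s$.

### 2.2 Assumptions

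**[H1]** $S$ is the disjoint union of two sets $H$ and $L$, which we call the *pattern*. For $a\in\{H,L\}$ and $s\in a$, we have $(b_s,\sigma_s,f_s)=(b_a,\sigma_a,f_a)$. Moreover $\sigma_a>0$ and $r>\max(0,b_H,b_L)$.

**[H2]** The $f_a$ are continuous, and $0\le f_a\le C(1+x^\gamma)$ for some $\gamma\in(0,1)$. Let $\hat V_a$ be the payoff from a configuration in $a$ when nobody switches. The gap $g=\hat V_H-\hat V_L$ is concave, with $g(0+)=0$ and $g(\infty)=\infty$.

The model of [9], which we call the *power case*, has $f_H=f_L=x^\gamma$. Then
$$\hat V_a=K_ax^\gamma,\qquad K_a=\big(r-b_a\gamma+\tfrac12\sigma_a^2\gamma(1-\gamma)\big)^{-1},$$
and [H2] says that $\Delta=K_H-K_L>0$. In [9], configurations with equal $K$ are assumed to have equal characteristic exponents, hence the same operator.

**[H3]** The costs are nonnegative, $c_{ii}=\chi_{jj}=0$, and both $c$ and $\chi$ satisfy the triangle inequality, not necessarily strictly.

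An *arc* $s\to s'$ is a switch of Player I from $L$ to $H$, or a switch of Player II from $H$ to $L$. We write $\kappa_{ss'}\ge0$ for its cost.

**[H4]** On every cycle of arcs, the total cost of Player I differs from that of Player II.

This is the no free loop condition of [7], required on cycles of arcs only. Assumptions [H1]–[H4] are in force throughout.

### 2.3 Preliminary results

Let $D=x\,\frac{d}{dx}$ and $\mathcal L_ah=\frac12\sigma_a^2x^2h''+b_axh'$. Let $m_a>1$ and $-n_a<0$ be the roots of $\frac12\sigma_a^2k(k-1)+b_ak=r$, and put $m=\min(m_H,m_L)$. Then
$$r-\mathcal L_a=r\,(1+D/n_a)\,P_a,\qquad P_a=1-D/m_a.\tag{2.1}$$
The Green function formula
$$\hat V_a(x)=\frac{2}{\sigma_a^2(m_a+n_a)}\Big[x^{-n_a}\!\int_0^xz^{n_a-1}f_a(z)\,dz+x^{m_a}\!\int_x^\infty z^{-m_a-1}f_a(z)\,dz\Big]$$
shows that $\hat V_a\in C^2$, that $(r-\mathcal L_a)\hat V_a=f_a$, and that $\hat V_a$, $x\hat V_a'$ and $x^2\hat V_a''$ are $O(1+x^\gamma)$. By concavity, $0<Dg\le g$.

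A continuous function $h\ge0$ on $(0,\infty)$ is *$a$-excessive* if $x^{n_a}h$ is a concave function of $x^{m_a+n_a}$. Equivalently, $(r-\mathcal L_a)h\ge0$ in the viscosity sense, or in the sense of distributions. For a continuous $\varphi\le C(1+x)$, let $R_a\varphi$ be its least $a$-excessive majorant. In these coordinates it is the least nonnegative concave majorant [4]. Elementary properties of concave functions give the following facts.

* **(E1)** The functions $1$, $x$ and $g$ are excessive for both operators. The map $R_a$ is monotone and subadditive.
* **(E2)** On each component of $\{R_a\varphi>\varphi\}$, we have $R_a\varphi=Ax^{m_a}+Bx^{-n_a}$ with $A,B\ge0$.
* **(E3)** If $h$ is $a$-excessive, then $h/x^{m_a}$ is nonincreasing. Hence an $a$-excessive majorant of $\varphi$ that equals $Ax^{m_a}$ on $(0,x_0)$ and $\varphi$ on $[x_0,\infty)$ is $R_a\varphi$.

For $z\in\mathbb R^S$, define the *defect* of an ordered pair of distinct configurations in one column or one row by
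$$\delta\big((i,j),(k,j)\big)=z_{ij}-z_{kj}-c_{ik},\qquad \delta\big((i,l),(i,j)\big)=z_{il}-z_{ij}-\chi_{jl}.$$
The pairs in $L\times H$ correspond exactly to the arcs. We say that $z$ satisfies the *arc inequalities* if $\delta\le0$ on these pairs. An arc $s\to s'$ is *tight* if its defect is zero. This means $z_s=z_{s'}+\kappa_{ss'}$ when $s\in L$, and $z_s=z_{s'}-\kappa_{ss'}$ when $s\in H$. By [H4], **tight arcs never form a cycle**.

**Lemma 2.1.** *Suppose that $z$ satisfies the arc inequalities and that its largest defect is positive. Then this maximum is attained at a pair $(s,s')$ such that either $s\in H$ and no tight arc leaves $s$, or $s'\in L$ and no tight arc leaves $s'$.*

*Proof.* Let $\ell(s)$ be the length of the longest path of tight arcs from $s$. Among the maximizing pairs, choose one with $\ell(s)+\ell(s')$ least, and suppose that it has neither property. The statement is unchanged if we exchange the players, exchange $H$ and $L$, replace $z$ by $-z$ and reverse the pairs. So we may assume that $s=(i,j)$ and $s'=(k,j)$.

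If $s'\in L$, take a tight arc $s'\to s''=(k',j)$. The triangle inequality gives $z_s-z_{s''}-c_{ik'}\ge\delta(s,s')>0$. Thus $s''\ne s$, and $(s,s'')$ is a maximizing pair with a smaller sum, which is impossible.

Hence $s'\in H$, and the arc inequalities force $s\in H$. Take a tight arc $s\to(i,l)$. Then
$$\delta\big((i,l),(k,l)\big)+\delta\big((k,l),(k,j)\big)=\delta(s,s').$$
If $(k,l)\in L$, the second term is the defect of an arc, so it is nonpositive. By maximality it is zero and the first pair is maximizing. Both members of that pair are reached from $s$ and $s'$ by tight arcs, so its sum is smaller.

If $(k,l)\in H$, the first term is zero for the same reason and the second pair is maximizing. The path $s\to(i,l)\to(k,l)$ is tight, so the sum is again smaller. Both cases are impossible. $\square$

Below, "by symmetry" refers to exchanging the players, the sets $H$ and $L$, and the functions $u$ and $g-u$.

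## 3 Quasi-variational inequalities and switching regions

Put $\mathcal H_s[h]=(r-\mathcal L_s)h-f_s$ and
$$M_{ij}[v]=\max_{k\ne i}(v_{kj}-c_{ik}),\qquad N_{ij}[v]=\min_{l\ne j}(v_{il}+\chi_{jl}).$$
The Isaacs systems of the game are
$$\max\big\{\min[\mathcal H_s[v_s],\,v_s-M_s[v]],\ v_s-N_s[v]\big\}=0,\tag{3.1}$$
$$\min\big\{\max[\mathcal H_s[v_s],\,v_s-N_s[v]],\ v_s-M_s[v]\big\}=0.\tag{3.2}$$

We look for a solution $v_s=\hat V_H-u_s$ in which the players use arcs only. Let $\mathcal K$ be the set of functions $u$ such that $u$ and $g-u$ are nondecreasing, $u$ is $H$-excessive, and $g-u$ is $L$-excessive. This set contains $0$ and $g$ and is closed under pointwise limits.

Every $u\in\mathcal K$ satisfies $0\le u\le g$ and $0\le u'\le g'$. The two excessivity conditions bound $u''$ from above and from below. So $u'$ is locally Lipschitz and $|x^2u''|\le C(1+x^\gamma)$.

For $u\in\mathcal K^S$, define $\Phi(u)$ by
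$$\begin{aligned}\Phi_s(u)&=R_H\Big[\max_{s\to s'}(u_{s'}-\kappa_{ss'})\Big],&& s\in H,\\ g-\Phi_s(u)&=R_L\Big[\max_{s\to s'}(g-u_{s'}-\kappa_{ss'})\Big],&& s\in L.\end{aligned}\tag{3.3}$$
The right-hand side is $0$ if no arc leaves $s$. The map $\Phi$ preserves order.

**Lemma 3.1.** *The map $\Phi$ sends $\mathcal K^S$ into itself. The sequences $\Phi^n(0)$ and $\Phi^n(g)$ converge monotonically to fixed points of $\Phi$.*

*Proof.* By symmetry it suffices to treat $s\in H$ with at least one arc. Let $\varphi$ be the maximum in (3.3), and put $h=R_H\varphi$ and $w=g-h$. By (E1), $w\ge0$. We must show that $h'\ge0$, $w'\ge0$ and $(r-\mathcal L_L)w\ge0$.

At a point where $h=\varphi$, some $C^1$ function $u_{s'}-\kappa_{ss'}$ touches $h$ from below. Since $h$ is concave in suitable coordinates, it is differentiable there, with $h'=u_{s'}'\in[0,g']$. At the same point the $L$-excessive function $g-u_{s'}+\kappa_{ss'}$ touches $w$ from above. Therefore $w$ satisfies the viscosity inequality there, and $P_Lw\ge0$ there by (E3). Together with (E2), this shows that $h$ is differentiable everywhere, hence $C^1$.

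Now let $(x_-,x_+)$ be a component of $\{h>\varphi\}$. By (E2), $h$ is convex on it, so $w$ is concave on it.

* If $x_->0$, then $h'\ge h'(x_-)\ge0$. If $x_-=0$, the bound $h\le g$ forces $B=0$ in (E2), and again $h'\ge0$.
* If $x_+<\infty$, then $w'\ge w'(x_+)\ge0$. If $x_+=\infty$, then $w'\ge0$ because $w$ is concave and nonnegative.

It follows that
$$DP_Lw=(1-1/m_L)\,xw'-x^2w''/m_L\ge0.$$
If $x_->0$, this gives $P_Lw\ge P_Lw(x_-)\ge0$. If $x_-=0$, concavity gives $Dw\le w$, so again $P_Lw\ge0$. By (2.1), $(r-\mathcal L_L)w\ge0$ on the component. Thus $h\in\mathcal K$.

The two sequences are monotone, so they have limits in $\mathcal K^S$. The increments of functions in $\mathcal K$ are bounded by those of $g$, and $g=o(x)$ at infinity. Hence the convergence holds in the norm $\max_s\sup_x|u_s(x)|/(1+x)$. By (E1), $\Phi$ is nonexpansive in this norm, so the limits are fixed points. $\square$

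Let $u$ be a fixed point. Then $u(x)$ satisfies the arc inequalities for every $x$. Define the closed *switching regions*
$$\Sigma_{ss'}=\{x>0: s\to s'\text{ is tight for }u(x)\},\qquad \Sigma_s=\bigcup_{s\to s'}\Sigma_{ss'}.$$
The functions $v_s=\hat V_H-u_s=\hat V_L+(g-u_s)$ satisfy
$$\mathcal H_H[v_s]\le0\le\mathcal H_L[v_s],\qquad |\mathcal H_a[v_s]|\le C(1+x)^\gamma,\qquad \mathcal H_s[v_s]=0\ \text{ outside }\Sigma_s.\tag{3.4}$$
The next lemma shows that switches which are not arcs bring no gain.

**Lemma 3.2.** *For every fixed point $u$ and every $s$, we have $M_s[v]\le v_s\le N_s[v]$.*

*Proof.* The claim is that all defects of $u(x)$ are nonpositive. Suppose not. Defects are at most $g(x)$. So, for small $\varepsilon>0$, the function $F=\delta(s,s')-\varepsilon x$ has a positive maximum over all pairs and all $x$, attained at some $x_0\in(0,\infty)$. Choose the pair by applying Lemma 2.1 to $u(x_0)$.

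If $s\in H$ and $x_0\notin\Sigma_s$, then $(r-\mathcal L_H)u_s=0$ near $x_0$. Since $u_s-F$ is $H$-excessive, $(r-\mathcal L_H)F\le0$ near $x_0$ in the viscosity sense. This is impossible at a positive maximum.

If $s'\in L$ and $x_0\notin\Sigma_{s'}$, write $u_s-u_{s'}=(g-u_{s'})-(g-u_s)$ and argue in the same way with $\mathcal L_L$. $\square$

Existence of a value is proved in [7] for Lipschitz profits, large $r$ and the full no free loop condition. Our assumptions differ, so we verify the candidate directly.

**Theorem 3.1.** *Under [H1]–[H4], the map $\Phi$ has a unique fixed point $u\in\mathcal K^S$, and*
$$\underline V_s=\overline V_s=\hat V_H-u_s.$$
*This value is $C^1$ and is a viscosity solution of (3.1) and (3.2).*

*The following rule is optimal for Player I: when the configuration $s$ is in $L$ and $X\in\Sigma_s$, switch along a tight arc, and otherwise wait. The same rule with $H$ in place of $L$ is optimal for Player II. In these rules, $\Sigma_s$ may be replaced by any closed subset outside which $\mathcal H_s[V_s]=0$.*

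*Proof.* Let $u$ be any fixed point and let $v$ be as above.

**Step 1. The Isaacs systems.** If $s\in H$, then $\mathcal H_s[v_s]\le0$, with equality outside $\Sigma_s$, and $v_s=N_s[v]$ on $\Sigma_s$. If $s\in L$, then $\mathcal H_s[v_s]\ge0$, with equality outside $\Sigma_s$, and $v_s=M_s[v]$ on $\Sigma_s$. With Lemma 3.2, this gives (3.1) and (3.2).

**Step 2. An identity.** Let $\xi$ be admissible. Let $\eta$ and $\tilde\eta$ be switching sequences of Player II whose times tend to infinity. The pair $(\xi,\eta)$ drives $X$ and $I$. The pair $(\xi,\tilde\eta)$ defines a configuration $\tilde I$, used for bookkeeping only. At simultaneous switches, those of Player I are counted first. Assume that every switch of $\tilde\eta$ moves $\tilde I$ along an arc that is tight at the current value of $X$.

If Player I moves $\tilde I$ from $(i,j)$ to $(k,j)$, call $v_{ij}(X)-v_{kj}(X)+c_{ik}$ the *slack* of this switch. It is nonnegative by Lemma 3.2. Let $\Lambda$ be the discounted sum of the slacks.

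Itô's formula applies to $e^{-rt}v_{\tilde I_t}(X_t)$, because $v'$ is locally Lipschitz and $X$ is nondegenerate. The stochastic integral is a martingale. The terminal term tends to zero in mean, since $\mathbb EX_t\le xe^{t\max(b_H,b_L)}$. We obtain
$$\mathbb E\Big[\int_0^\infty\! e^{-rt}f_{I_t}(X_t)\,dt-\Gamma^\xi+\Gamma^{\tilde\eta}\Big]=v_s(x)-\mathbb E\int_0^\infty\! e^{-rt}\,\mathcal H_{I_t}[v_{\tilde I_t}](X_t)\,dt-\mathbb E\Lambda.\tag{3.5}$$
Here $\Gamma^{\tilde\eta}$ and $\Lambda$ are integrable. Indeed, both are nonnegative, and the other expectations in the finite-horizon identity are bounded uniformly in the horizon.

**Step 3. $\overline V\le v$.** Let Player II follow the stated rule against an admissible $\xi$, breaking ties in a fixed order. Each of his switches leads to $L$, so two of them are separated by a switch of Player I. His switching times therefore tend to infinity.

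Apply (3.5) with $\tilde\eta=\eta$. It shows that $\eta$ is admissible, so the rule is a nonanticipative strategy. The integrand on the right is nonnegative in $L$ and zero in $H$. Hence $J\le v_s(x)$. The same argument applies to the closed subsets allowed in the statement.

**Step 4. $\underline V\le v$.** Fix a strategy $\vartheta$ of Player I and $\varepsilon>0$. We construct controls $\eta^n$ that apply the rule with short delays. Let $\eta^0$ have no switch, and put $\rho_0'=0$.

In the play $(\vartheta(\eta^{n-1}),\eta^{n-1})$, let $\rho_n$ be the first time $t\ge\rho_{n-1}'$ at which $I_t\in H$ and $X_t\in\Sigma_{I_t}$. If $\rho_n<\infty$, choose an arc $s_n\to s_n'$ from $s_n=I_{\rho_n}$ that is tight at $X_{\rho_n}$. Obtain $\eta^n$ from $\eta^{n-1}$ by adding a switch to the column of $s_n'$ at time $\rho_n'=\rho_n+2^{-n}\varepsilon$. By nonanticipativity, the plays against $\eta^N$, for $N\ge n-1$, all agree on $[0,\rho_n]$.

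Apply (3.5) with $\eta=\eta^N$, and with $\tilde\eta$ making the same switches at the times $\rho_n$. Then $\Gamma^{\eta}\le\Gamma^{\tilde\eta}$. The integrand on the right is nonnegative outside $\bigcup_{n\le N}[\rho_n,\rho_n')\cup[\rho_{N+1},\infty)$. On this set we use (3.4) and Hölder's inequality, which give
$$J(\vartheta(\eta^N),\eta^N)\le v_s(x)+C_x\big(\varepsilon+\mathbb Ee^{-r\rho_{N+1}}\big)^{1-\gamma}-\mathbb E\Lambda_N.\tag{3.6}$$
Here $\Lambda_N$ is the discounted slack accumulated on $[0,\rho_N]$. It is nondecreasing in $N$.

We claim that $\Lambda_N\to\infty$ almost surely on $\{\sup_n\rho_n<\infty\}$. On this event the common state process has a limit $\bar x\in(0,\infty)$ as $t\uparrow\sup_n\rho_n$, since it is a stochastic exponential with bounded coefficients.

During $(\rho_n,\rho_{n+1}]$, Player I moves $\tilde I$ from $s_n'\in L$ to $s_{n+1}\in H$, so $s_n'\to s_{n+1}$ is an arc. Erasing loops from these moves discards nonnegative slacks and leaves fewer than $d_1$ moves. By continuity and the triangle inequality, their total slack is at least the slack of the arc $s_n'\to s_{n+1}$ at $\bar x$, minus $o(1)$.

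There are finitely many arcs. So if $\Lambda_N$ stayed bounded, the arcs $s_n'\to s_{n+1}$ would be tight at $\bar x$ for all large $n$. So would the arcs $s_n\to s_n'$, by continuity. This would produce a cycle of tight arcs, which proves the claim.

Thus either $\rho_N\to\infty$ almost surely, or $\mathbb E\Lambda_N\to\infty$. In both cases (3.6) gives $\inf_\eta J(\vartheta(\eta),\eta)\le v_s(x)+C_x\varepsilon^{1-\gamma}$. Let $\varepsilon\to0$.

**Step 5. Conclusion.** Steps 2–4 do not use the sign of $f$ or $v$. Exchanging the players and replacing $(v,f)$ by $(-v,-f)$ gives $\underline V\ge v$ and $\overline V\ge v$. Every fixed point therefore equals $\hat V_H-V$, which proves uniqueness. $\square$

A *checkerboard* is a $2\times2$ submatrix of the pattern with one diagonal in $H$ and the other in $L$.

**Corollary 3.1.** *If the pattern contains no checkerboard, then [H4] is void and $u=\Phi^{d_1+d_2-1}(0)$.*

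*Proof.* The sets $\{j:(i,j)\in H\}$ are nested, so each arc of Player I strictly enlarges the set of the current row. A path therefore has at most $d_1-1$ arcs of Player I, and likewise at most $d_2-1$ arcs of Player II. Since $\Phi_s$ depends only on the successors of $s$, induction on the length of the longest path from $s$ gives the result. $\square$

**Remark 3.1.** Assumption [H4] cannot be dropped. Take the $2\times2$ checkerboard with all four costs equal to $c>0$. Each player can answer the other's switches at once, so $\underline V\ge\hat V_H-c$ and $\overline V\le\hat V_L+c$. There is no value when $g(x)>2c$.

## 4 Explicit solution of the game

### 4.1 A finite system

For $y\ge0$, consider the following system in $U\in[0,y]^S$:
$$U_s=\max\Big\{0,\max_{s\to s'}(U_{s'}-\kappa_{ss'})\Big\}\ \ (s\in H),\qquad U_s=\min\Big\{y,\min_{s\to s'}(U_{s'}+\kappa_{ss'})\Big\}\ \ (s\in L).\tag{4.1}$$
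It involves only the pattern and the costs. The symmetry between the players acts on it by $U\mapsto y-U$.

A *staircase* is a continuous function on $[0,\infty)$ that vanishes at $0$ and has finitely many affine pieces, each of slope $0$ or $1$.

**Lemma 4.1.** *System (4.1) has a unique solution $U(y)$, and each $U_s(\cdot)$ is a staircase.*

*Proof.* The right-hand side is a continuous map of $[0,y]^S$ into itself, so a solution exists. Let $U$ and $U'$ be solutions for $y\le y'$, and suppose that $U_s-U_s'$ has a positive maximum at $s$.

If $s\in H$, then $U_s>0$, so some arc $s\to s'$ is tight for $U$. If $s\in L$, then $U_s'<y'$, so some arc $s\to s'$ is tight for $U'$. In either case the arc inequality for the other vector shows that $s'$ also attains the maximum and that the arc is tight for both. Repeating this yields a cycle of tight arcs, which is impossible. Hence $U\le U'$.

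So the solution is unique and nondecreasing in $y$. By symmetry $y-U(y)$ is nondecreasing too, so $U$ is continuous. Following tight arcs from $s$ shows that $U_s(y)$ equals $e$ or $y+e$, where $e$ is the signed cost of a simple path. There are finitely many such paths, so $U_s$ is a staircase. $\square$

Put
$$\lambda_s=\sup\{y:U_s(y)=0\}\ \ (s\in H),\qquad \lambda_s=\sup\{y:U_s(y)=y\}\ \ (s\in L).$$
For each $y>\lambda_s$, some arc leaving $s$ is tight for $U(y)$. By Lemma 4.1, if $\lambda_s<\infty$ then one of these arcs is tight for all large $y$.

**Definition 4.1.** The *critical level* $y^*$ is the least $\bar y\ge0$ with the following property: every $s$ with $\lambda_s<\infty$ has an arc $s\to\pi(s)$ that is tight for $U(y)$ at all $y\ge\max(\bar y,\lambda_s)$. We fix such a map $\pi$ for $\bar y=y^*$.

Thus $y^*=0$ means that, in each equation of (4.1), the best arc can be chosen independently of $y$.

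### 4.2 The transform

Let $U$ be a staircase with breakpoints $y_1>\dots>y_n>0$, and put $y_0=\infty$ and $y_{n+1}=0$. On $(y_{k+1},y_k)$ there are two possibilities:

* a *flat* piece, $U=e_k$, for which we put $p_k=m_H$;
* a *rising* piece, $U=y+e_k$, for which we put $p_k=m_L$.

The two kinds alternate, and we define $p_{n+1}$ by continuing the alternation.

Start from $A_0=0$ and $x_0=\infty$. For $k=1,\dots,n$, let $x_k$ be the root in $(0,x_{k-1})$ of
$$g(x)-\frac{xg'(x)}{p_k}-\Big(1-\frac{p_{k-1}}{p_k}\Big)A_{k-1}x^{p_{k-1}}=y_k,\tag{4.2}$$
and define $A_k$ by
$$p_kA_kx_k^{p_k}=x_kg'(x_k)-p_{k-1}A_{k-1}x_k^{p_{k-1}}.\tag{4.3}$$
With $x_{n+1}=0$, define for $x_{k+1}\le x<x_k$
$$\mathcal TU(x)=\begin{cases}e_k+A_kx^{m_H}&\text{if piece $k$ is flat},\\ e_k+g(x)-A_kx^{m_L}&\text{if piece $k$ is rising}.\end{cases}\tag{4.4}$$
Exchanging $H$ with $L$ and $U$ with $y-U$ turns $\mathcal TU$ into $g-\mathcal TU$.

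**Lemma 4.2.** *Each equation (4.2) has exactly one root in $(0,x_{k-1})$, and $h=\mathcal TU$ belongs to $\mathcal K$. The function*
$$\theta_U=P_Hh+P_L(g-h)$$
*is an increasing homeomorphism of $(0,\infty)$, with $\theta_U(x_k)=y_k$. Moreover*
$$P_Hh=U(\theta_U),\qquad P_L(g-h)=\theta_U-U(\theta_U),\tag{4.5}$$
$$0\le g-\theta_U\le g/m,\qquad |h-U(g)|\le g/m.\tag{4.6}$$

*Proof.* Put $G_k=g-A_kx^{p_k}$ and $\theta_k=G_k-DG_k/p_{k+1}$. Equation (4.2) for the index $k+1$ reads $\theta_k=y_{k+1}$. We show by induction that
$$A_k\ge0,\qquad G_k'>0\text{ on }(0,x_k),\qquad \theta_k(x_k)=y_k.$$
For $k=0$ this holds because $g'>0$ and $\theta_0\ge(1-1/p_1)g\to\infty$.

Assume it for $k$. Then $G_k$ is concave, so on $(0,x_k)$
$$\theta_k'=(1-1/p_{k+1})G_k'-xG_k''/p_{k+1}>0,$$
and $\theta_k(0+)=0$. If $k<n$, the root $x_{k+1}$ therefore exists and is unique. By (4.3), $A_{k+1}>0$ and $G_{k+1}'(x_{k+1})\ge0$. Strict concavity then gives $G_{k+1}'>0$ on $(0,x_{k+1})$. Finally, (4.3) and $p_{k+2}=p_k$ give, at $x=x_{k+1}$,
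$$\theta_{k+1}=g-A_kx^{p_k}-A_{k+1}x^{p_{k+1}}=\theta_k=y_{k+1}.\tag{4.7}$$
This completes the induction.

By (4.7) and the continuity of $U$, the pieces in (4.4) match in value. By (4.3) they match in slope. So $h$ is $C^1$, and $0\le h'\le g'$.

On a flat piece, $P_Hh=e_k$ and $P_L(g-h)=\theta_k-e_k$. On a rising piece, $P_Hh=\theta_k+e_k$ and $P_L(g-h)=-e_k$. Thus $\theta_U=\theta_k$ on piece $k$, which proves (4.5) and the claim on $\theta_U$. Both functions in (4.5) are nonnegative and nondecreasing. Hence $h$ and $g-h$ are nonnegative, and (2.1) gives $h\in\mathcal K$.

For (4.6), note that $g-\theta_U=Dh/m_H+D(g-h)/m_L$ lies in $[0,g/m]$. Also
$$h-U(g)=Dh/m_H-\big(U(g)-U(\theta_U)\big)$$
is a difference of two numbers in $[0,g/m]$. $\square$

We set $\theta_U^{-1}(0)=0$ and $\theta_U^{-1}(\infty)=\infty$.

**Lemma 4.3.** *Let $U$ and $\tilde U$ be staircases, and let $\kappa\ge0$.*

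*(a) If $U-\tilde U$ is constant on $[y,\infty)$, then $\theta_U^{-1}(y)=\theta_{\tilde U}^{-1}(y)$, and $\mathcal TU-\mathcal T\tilde U$ equals the same constant for $x\ge\theta_U^{-1}(y)$.*

*(b) If $U\le\tilde U+\kappa$, then $\mathcal TU\le\mathcal T\tilde U+\kappa$. If the latter is an equality at $\bar x$, then it is an equality on $[\bar x,\infty)$. In that case $\theta_U=\theta_{\tilde U}$ on $[\bar x,\infty)$, and $U=\tilde U+\kappa$ on $[\theta_U(\bar x),\infty)$.*

*(c) We have*
$$\mathcal T[(U-\kappa)^+]=R_H[\mathcal TU-\kappa],\qquad g-\mathcal T[\min(y,U+\kappa)]=R_L[g-\mathcal TU-\kappa].$$

*Proof.* (a) The recursion (4.2)–(4.3) runs downward from the largest breakpoint and does not involve the numbers $e_k$.

(b) Let $F=\mathcal TU-\mathcal T\tilde U-\kappa$. Then $\theta_U-\theta_{\tilde U}=(1/m_L-1/m_H)DF$. By (4.5),
$$F=\frac{DF}{m_H}+U(\theta_U)-\tilde U(\theta_{\tilde U})-\kappa\ \le\ \frac{DF}{m_H}+\tilde U(\theta_U)-\tilde U(\theta_{\tilde U})=\omega(x)\,DF.$$
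Here $\omega(x)$ lies between $1/m_H$ and $1/m_L$, because the difference quotients of $\tilde U$ lie in $[0,1]$. So $F$ has no positive interior maximum. Also $F(0+)\le0$, and $F=U(g)-\tilde U(g)-\kappa\le0$ for large $x$. Hence $F\le0$.

With $\bar m=\max(m_H,m_L)$, we now have $DF\ge\bar mF$, so $F/x^{\bar m}$ is nondecreasing. If $F(\bar x)=0$, then $F=0$ on $[\bar x,\infty)$. The remaining claims follow from the two identities above.

(c) Let $\tilde U=(U-\kappa)^+$ and $\lambda=\sup\{y:\tilde U(y)=0\}$. By (b) and Lemma 4.2, $\mathcal T\tilde U$ is an $H$-excessive majorant of $\mathcal TU-\kappa$. If $\lambda=\infty$, it is zero and so is the least one. Otherwise it has the form $Ax^{m_H}$ below $\theta_{\tilde U}^{-1}(\lambda)$, and by (a) it equals $\mathcal TU-\kappa$ from that point on. So (E3) applies. The second identity follows by symmetry. $\square$

### 4.3 The main theorem

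By a *half-line* we mean $(0,\infty)$ or a set $[\bar x,\infty)$.

**Theorem 4.1. Case of an arbitrary pattern.** *Assume [H1]–[H4]. Let $(U_s)$ be the solution of (4.1) and $y^*$ its critical level.*

*(i) For every configuration $s$,*
$$V_s(x)=\hat V_H(x)-\mathcal TU_s(x)\tag{4.8}$$
*whenever $\theta_{U_s}(x)\ge y^*$. In particular this holds whenever $g(x)\ge\frac{m}{m-1}\,y^*$.*

*(ii) Formula (4.8) holds for all $s$ and all $x>0$ if and only if $y^*=0$. In that case every $\Sigma_{ss'}$ is empty or a half-line. It is then optimal, for Player I if $s\in L$ and for Player II if $s\in H$, to wait until*
$$X\ge x_s:=\theta_{U_s}^{-1}(\lambda_s)$$
*and then switch to $\pi(s)$. When both players do so, fewer than $d_1d_2$ switches occur.*

*(iii) If $y^*>0$, there is a number $m_0$, depending only on the pattern and the costs, such that whenever $m>m_0$ some $\Sigma_{ss'}$ is neither empty nor a half-line. In the power case this happens for all sufficiently large $r$.*

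*Proof.* Let $u$ be the fixed point of Theorem 3.1.

**Step 1. Proof of (i).** Define the staircases
$$\bar U_s(y)=\min\{y,\ U_s(\max(y,y^*))\},$$
and put $\bar u_s=\mathcal T\bar U_s\in\mathcal K$. We show that $\Phi(\bar u)\le\bar u$.

Let $s\in H$ and $s\to s'$. The inequality $U_{s'}\le U_s+\kappa_{ss'}$ passes to $\bar U$, and then to $\bar u$ by Lemma 4.3(b). So $\bar u_s$ is an $H$-excessive majorant of the maximum in (3.3), and $\Phi_s(\bar u)\le\bar u_s$.

Let $s\in L$. If $\lambda_s=\infty$, then $\bar u_s=g\ge\Phi_s(\bar u)$. Otherwise put $\kappa=\kappa_{s\pi(s)}$. By Definition 4.1, $U_s=\min(y,U_{\pi(s)}+\kappa)$ on $[y^*,\infty)$. Hence $\bar U_s=\min(y,\bar U_{\pi(s)}+\kappa)$ on $[0,\infty)$. Lemma 4.3(c) gives
$$g-\bar u_s=R_L[g-\bar u_{\pi(s)}-\kappa]\le g-\Phi_s(\bar u).$$

It follows that $\Phi^n(0)\le\bar u$ for all $n$, so $u\le\bar u$. Since $\bar U_s=U_s$ on $[y^*,\infty)$, Lemma 4.3(a) gives $u_s\le\mathcal TU_s$ where $\theta_{U_s}\ge y^*$. The symmetry between the players preserves $y^*$ and $\theta_{U_s}$, and gives the opposite inequality. The last sentence of (i) follows from (4.6).

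**Step 2. Proof of (ii).** Suppose that $y^*=0$. Then (4.8) holds everywhere by (i), and the regions are empty or half-lines by Lemma 4.3(b). By (4.4), $\mathcal H_s[V_s]=0$ on $(0,x_s)$. By Lemma 4.3(a), the arc $s\to\pi(s)$ is tight for $x\ge x_s$. Theorem 3.1 then gives optimality. The arcs of $\pi$ are all tight for large $y$, so they contain no cycle. This bounds the number of switches.

Conversely, suppose that $u_s=\mathcal TU_s$ for all $s$. Take $s\in H$ with $\lambda_s<\infty$, a level $y>\lambda_s$, and $x=\theta_{U_s}^{-1}(y)$. By (4.5), $P_Hu_s$ is positive and nondecreasing near $x$. By (2.1), $(r-\mathcal L_H)u_s>0$ almost everywhere near $x$. So $x\in\Sigma_s$ by (3.4).

Lemma 4.3(b) now shows that some arc leaving $s$ is tight for $U$ on all of $[y,\infty)$. There are finitely many arcs, so letting $y\downarrow\lambda_s$ gives one that is tight on $[\lambda_s,\infty)$. The case $s\in L$ is symmetric. Hence $y^*=0$.

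**Step 3. Proof of (iii).** Call a *selection* a choice $\psi$ of at most one arc from each configuration, containing no cycle. Let $U^\psi$ solve (4.1) with only the selected arcs retained. Its components are staircases, obtained by recursion along $\psi$.

If $U^\psi(y)$ satisfied all the arc inequalities for all $y$, it would solve (4.1), and we would have $y^*=0$. So, when $y^*>0$, each selection has a level $y_\psi>0$ at which some arc has a defect $\varepsilon_\psi>0$. Put
$$m_0=\max_\psi\,2y_\psi/\varepsilon_\psi.$$

Suppose that every $\Sigma_{ss'}$ is empty or a half-line. For each $s$ with $\Sigma_s\ne\emptyset$, select an arc with $\Sigma_{ss'}=\Sigma_s$. These arcs are all tight for large $x$, so they form a selection $\psi$.

Let $s\in H$. If $\Sigma_s=\emptyset$, then $u_s=0$, by (E2) and $u_s\le g$. Otherwise (E2) and (E3) give $u_s=R_H[u_{\psi(s)}-\kappa_{s\psi(s)}]$. The symmetric statements hold for $s\in L$. By Lemma 4.3(c) and induction along $\psi$, we get $u_s=\mathcal TU_s^\psi$ for all $s$.

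At $x=g^{-1}(y_\psi)$, estimate (4.6) gives $|u_s(x)-U_s^\psi(y_\psi)|\le y_\psi/m$ for all $s$. Since $u(x)$ satisfies the arc inequalities, $\varepsilon_\psi\le2y_\psi/m$, that is, $m\le m_0$.

In the power case, the inequality $K_H>K_L$ does not depend on $r$, and $m\to\infty$ as $r\to\infty$. $\square$

### 4.4 Cases in which the formula holds everywhere

For $s\in L$, let $c_s$ be the least cost of an arc leaving $s$, with $c_s=\infty$ if there is none.

**Theorem 4.2. Case where the operator depends on one player's regime.** *Assume [H1]–[H3], and let $H$ be a union of rows or a union of columns. Then [H4] holds and $y^*=0$.*

*In the power case with $H$ a union of rows, $V_s=K_Hx^\gamma$ for $s\in H$. For $s\in L$,*
$$V_s(x)=\begin{cases}K_Lx^\gamma+\frac{\gamma\Delta}{m_L}\,x_s^{\gamma-m_L}x^{m_L},&x<x_s,\\ K_Hx^\gamma-c_s,&x\ge x_s,\end{cases}\qquad \Delta\Big(1-\frac\gamma{m_L}\Big)x_s^\gamma=c_s.$$

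*Proof.* If $H$ is a union of rows, Player II has no arc. So $U_s=0$ on $H$ and $U_s=\min(y,c_s)$ on $L$, and a cheapest arc serves as $\pi(s)$. Apply Theorem 4.1(ii). Unions of columns are symmetric, and their formula is (4.9) below. $\square$

For $d_1=d_2=3$ this gives Theorems 4.1–4.5 of [9]. In the last of these, the threshold equation should read $\Delta(1-\gamma/m_H)x^\gamma=\min(\chi_{20},\chi_{21})$.

**Theorem 4.3. Case of two regimes.** *Assume [H1]–[H3] and $d_1=d_2=2$. If the pattern is a checkerboard, assume also that $c_{01}+c_{10}\ne\chi_{01}+\chi_{10}$. Then [H4] holds and $y^*=0$.*

*Proof.* Only a checkerboard has a cycle, and this cycle uses each of the four costs once. At most one arc leaves each configuration, so $y^*=0$. $\square$

**Theorem 4.4. Case where one player switches more cheaply.** *Assume [H1]–[H3] and put $\bar c=\max_{i,k}c_{ik}$. Suppose that*
$$\bar c<\chi_{jl}\quad(j\ne l),\qquad \bar c\le\chi_{jk}+\chi_{kl}-\chi_{jl}\quad(j,k,l\text{ distinct}).$$
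*Then [H4] holds and $y^*=0$ for every pattern. The same is true with the players exchanged. In particular, it is true when each player has a single switching cost and the two costs differ.*

*Proof.* Arcs alternate between the players along a cycle, so [H4] holds. Let $J_0$ be the set of columns contained in $L$. For $j\notin J_0$, put $\chi_j=\min_{l\in J_0}\chi_{jl}$, which is $\infty$ if $J_0$ is empty. We claim that $Z_s=y-U_s$ is given, for $s=(i,j)$, by
$$Z_s=\begin{cases}0,&j\in J_0,\\ \min(y,\chi_j),&s\in H,\\ \big(\min(y,\chi_j)-c_s\big)^+,&s\in L,\ j\notin J_0.\end{cases}$$

The equations (4.1) for $s\in L$ are immediate. For $s\in H$, we need $Z_s=\min\{y,\min_{s\to s'}(Z_{s'}+\kappa_{ss'})\}$. The arcs into $J_0$ give the claimed value. An arc into a column $l\notin J_0$ does not lower it, because the hypotheses give
$$Z_{s'}+\chi_{jl}\ge\min(y,\ \chi_l+\chi_{jl}-\bar c)\ge\min(y,\chi_j).$$
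This proves the claim. As $\pi$ we can take a cheapest arc from each $s\in L$, and a cheapest arc into $J_0$ from each $s\in H$. Hence $y^*=0$. $\square$

In the power case, Theorem 4.4 gives the following solution when Player I has the lower costs. In the columns of $J_0$, the value is $K_Lx^\gamma$. At every $H$-configuration of a column $j\notin J_0$, it is
$$V^j(x)=\begin{cases}K_Hx^\gamma-B_jx^{m_H},&x<\hat x_j,\\ K_Lx^\gamma+\chi_j,&x\ge\hat x_j,\end{cases}\qquad \Delta\Big(1-\frac\gamma{m_H}\Big)\hat x_j^\gamma=\chi_j,\quad B_j=\frac{\gamma\Delta}{m_H}\,\hat x_j^{\gamma-m_H}.\tag{4.9}$$
At an $L$-configuration $s$ of that column, it is $K_Lx^\gamma+A_sx^{m_L}$ for $x<x_s$, and $V^j-c_s$ for $x\ge x_s$. The threshold $x_s$ is the root below $\hat x_j$ of
$$\Delta\Big(1-\frac\gamma{m_L}\Big)x^\gamma-\Big(1-\frac{m_H}{m_L}\Big)B_jx^{m_H}=c_s,$$
and $m_LA_sx_s^{m_L}=\gamma\Delta x_s^\gamma-m_HB_jx_s^{m_H}$. Thus Player I first moves into $H$, and Player II later moves to a column of $J_0$ if there is one.

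## 5 A procedure for computing the value functions

The shape of the switching regions need not be known in advance.

1. **Solve (4.1).** If there is no checkerboard, use backward recursion along the arcs. In general, take each selection in turn, declare its arcs tight, and put $U_s=0$ on $H$ and $U_s=y$ on $L$ wherever no arc is selected. The resulting vector is affine in $y$. It solves (4.1) on the interval where it lies in $[0,y]^S$ and satisfies the arc inequalities. These intervals cover $[0,\infty)$.
2. **Read off** $\lambda_s$, $\pi$ and $y^*$.
3. **Solve the scalar equations (4.2)** one after another. Each has a strictly increasing left-hand side on $(0,x_{k-1})$. If $y^*=0$, formula (4.8) is the complete solution.
4. **If $y^*>0$, iterate (3.3)** to obtain the value below the explicit level. The bounds $\Phi^n(0)\le u\le\Phi^n(g)$ both converge to $u$. Without a checkerboard, $d_1+d_2-1$ iterations give $u$ exactly.

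## 6 Illustration

### 6.1 Alternating switches

Let $d_1=d_2=d$ and $H=\{(i,j):i\ge j\}$. For distinct regimes, let
$$c_{ik}=2\max(i,k),\qquad \chi_{jl}=2\max(j,l)-1.$$
These costs satisfy the strict triangle inequality, and the pattern has no checkerboard. Let $F_i(y)$ be the length of $[0,y]\cap\bigcup_{i<l<d}[2l-1,2l]$, and put $E_j=\min(y,2j)+F_j$. Then
$$\min(y,2j+F_j)=E_j,\qquad (E_l-2l+1)^+=F_{l-1}.$$
Also $2k+F_k$ increases with $k$, while $F_k$ is nonincreasing in $k$. So the solution of (4.1) is $U_{ij}=F_i$ on $H$ and $U_{ij}=E_j$ on $L$, and $y^*=0$.

The optimal play from $(0,0)$ follows the path
$$(0,0)\to(0,1)\to(1,1)\to\dots\to(d-1,d-1).$$
Its $2(d-1)$ switches alternate between the players. They occur at the distinct thresholds $\theta_{F_0}^{-1}(1)<\dots<\theta_{F_0}^{-1}(2d-2)$.

For a three-regime instance, take the power case with $\gamma=\frac12$, $r=0.06$, $\sigma_H=\sigma_L=0.2$, $b_H=0.03$ and $b_L=0.01$. Then $K_H=20$, $K_L=50/3$, $m_H=3/2$ and $m_L=2$. Equations (4.2)–(4.4) give the following solution, with decimals rounded.

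| Range of $x$ | $V_{00}(x)$ | Configuration after the immediate switches |
|---|---|---|
| $(0,\ 0.196)$ | $20\sqrt x-4.950\,x^{3/2}$ | $(0,0)$ |
| $[0.196,\ 0.671)$ | $\frac{50}3\sqrt x+1.203\,x^2+1$ | $(0,1)$ |
| $[0.671,\ 1.614)$ | $20\sqrt x-0.344\,x^{3/2}-1$ | $(1,1)$ |
| $[1.614,\ 2.56)$ | $\frac{50}3\sqrt x+0.203\,x^2+2$ | $(1,2)$ |
| $[2.56,\ \infty)$ | $20\sqrt x-2$ | $(2,2)$ |

### 6.2 A positive critical level

Keep $d=3$ and the same pattern, and lower $c_{02}=c_{20}$ to $5/2$. The strict triangle inequality still holds. Now
$$U_{11}=(\min(y,4)-3)^+,\qquad U_{01}=\min\{y,\ 2+U_{11},\ 5/2\},\qquad U_{00}=(U_{01}-1)^+.$$
From $(0,1)$, the arc to $(1,1)$ is tight for $2\le y\le7/2$, and the arc to $(2,1)$ is tight for $y\ge7/2$. No other configuration changes its best arc, so $y^*=7/2$. By Theorem 4.1(iii), the half-line structure therefore fails in a three-regime power case once $r$ is large.

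## 7 Conclusion

Under [H1]–[H4], a switching game with two diffusion operators is governed by the finite system (4.1), whatever the pattern and the number of regimes. The transform $\mathcal T$ turns the solution of this system into the value function above an explicit level, and everywhere exactly when $y^*=0$. This extends the solutions of [9] to games in which both players switch.

Three questions are left open: a closed form below the explicit level when $y^*>0$, negative switching costs, and games with three or more diffusion operators.

## References

[1] E. Bayraktar and M. Egami, On the one-dimensional optimal switching problem, *Math. Oper. Res.* 35 (2010), 140–159.

[2] S. Boyarchenko and S. Levendorskiĭ, *Irreversible Decisions under Uncertainty: Optimal Stopping Made Easy*, Springer, 2007.

[3] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin, Faster algorithms for mean-payoff games, *Form. Methods Syst. Des.* 38 (2011), 97–118.

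[4] S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.* 107 (2003), 173–212.

[5] J.-P. Décamps, T. Mariotti and S. Villeneuve, Irreversible investment in alternative projects, *Econom. Theory* 28 (2006), 425–448.

[6] B. Djehiche, S. Hamadène, M.-A. Morlais and X. Zhao, On the equality of solutions of max-min and min-max systems of variational inequalities with interconnected bilateral obstacles, arXiv:1408.4282.

[7] B. El Asri and S. Mazid, Stochastic differential switching game in infinite horizon, arXiv:1805.01223.

[8] B. El Asri and M. Paka, Explicit solution to an optimal two-player switching game in infinite horizon, arXiv:2407.20913.

[9] B. El Asri and M. Paka, Zero-sum two-player differential game under three regimes, arXiv:2609.04100.

[10] S. Hamadène, R. Martyr and J. Moriarty, A probabilistic verification theorem for the finite horizon two-player zero-sum optimal switching game in continuous time, arXiv:1806.00345.

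[11] L. Li and M. Ludkovski, Stochastic switching games, arXiv:1807.03893.

[12] V. Ly Vath and H. Pham, Explicit solution to an optimal switching problem in the two-regime case, *SIAM J. Control Optim.* 46 (2007), 395–426.

[13] H. Pham, V. Ly Vath and X. Y. Zhou, Optimal switching over multiple regimes, *SIAM J. Control Optim.* 48 (2009), 2217–2253.
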